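# Distributed SGD Can Overfit Under Data-Dependent Sharding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regatti et al. proved that distributed asynchronous stochastic gradient descent (SGD) has generalization error $O(1/n)$ on smooth nonconvex losses when the $n$ samples are dealt to the workers at random. We determine how much of this survives when the split may depend on the data. For all polynomial scalings of the number of workers and the maximum delay, we find the exact exponent of the critical sample size. The worst-case generalization error tends to zero above it and to one below it. The exponent exceeds the one that suffices for random splits, even with two synchronous workers, whose averaged gradient is always unbiased. For large samples the worst-case error decays as $n^{-1/2}$ instead of $n^{-1}$. Halving the learning rate restores the sample-size exponent guaranteed for random splits, whatever the split and the delays, and no milder reduction does.

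## I. Introduction

Algorithmic stability is a standard tool for proving that SGD generalizes on nonconvex problems [2]. Regatti, Tendolkar, Zhou, Gupta and Liang [1] extended it to a parameter server with $p$ workers. Each worker holds one shard of the data, samples from that shard, and reports gradients that are at most $\bar\tau$ updates old. Their bounds decay as $1/n$ and suggest dividing the learning rate by $\bar\tau+1$.

That analysis assumes a random split. Shards can also be formed by looking at the data, for example by clustering to reduce gradient variance [3], or by hashing with a seed computed from the dataset. This appears harmless. Without delays, the averaged gradient is an unbiased estimate of the empirical gradient for every balanced split, and its variance is at most that of an ordinary mini-batch.

The stability argument nevertheless breaks down, because replacing one sample may rearrange every shard. We show that its conclusion fails too, and we find the correct replacement.

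### A. Our Contributions

Consider $T$ updates with learning rate $c/(t+3)$ on a bounded, Lipschitz, $\beta$-smooth loss, and put $k=\beta c$. For $2\le p\le T^{2k}$, the critical shard size $n/p$ under worst-case sharding is, up to a factor $T^{o(1)}$,
$$
\min\left\{\Big[(\bar\tau+1)\Big(\frac{T^{2k}}{p}\Big)^{k+2}\Big]^{\frac1{(k+1)(2k+3)}},\ \Big(\frac{T^{2k}}{p}\Big)^{\frac1{2k+1}}\right\}.
$$

The lower bound uses the update rule of [1], with a constant, data-independent delay for each worker. Its shards come from a hash function seeded with a checksum of the dataset. It applies to the generalization error itself, so it limits every method of analysis.

The upper bound holds for every sharding rule, even if the delays are chosen with full knowledge of the data and the sample path. We also determine the worst-case error for large samples.

### B. Related Work

**Distributed asynchronous SGD:** The bounds of [1] were followed by sharper ones for quadratic losses [4], by bounds without Lipschitz or smoothness assumptions [5], and by an analysis that allows several data distributions [6]. Optimization under data-dependent delays is studied in [7]. To our knowledge, none of these works bounds the generalization error when the assignment of samples to workers is an arbitrary function of the dataset.

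**Generalization error of SGD:** Zhang et al. [8] prove lower bounds on the stability of nonconvex SGD. Nikolakakis et al. [9] obtain $O(1/n)$ generalization bounds for all data-independent batch schedules. London's PAC-Bayesian bounds [10] allow data-dependent sampling. However, the KL divergence of sharded from uniform index sequences is $pT\log p$, so that route requires $n/p\gg T$. Data-dependent hypothesis sets are studied in [11], and attacks that reorder the training data in [12]. Our sharding rule acts once, before training, and does not choose which samples are drawn.

**Borrowed ideas:** Amplification by a concave quadratic appears in [8]. Storing the training set in the iterate and then decoding it appears in [13], and nearly orthogonal overfitting directions appear in [14]. Our checksum is the graph-coloring approach to side information [15]. The upper bound uses the burn-in argument of [2], max-information [16], and random held-out subsets as in [17].

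## II. Problem Formulation and Preliminaries

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from $\mathcal D$. For $w\in\mathbb R^d$, write
$$
F_n(w)=\frac1n\sum_{i=1}^n f(w;z_i),\qquad F(w)=\mathbb E_{z\sim\mathcal D}f(w;z).
$$

### A. Distributed Asynchronous SGD with a Sharding Rule

A *sharding rule* maps $S$, possibly at random, to a partition of $[n]$ into sets $I_1,\dots,I_p$ of size $n/p$. Given $S$ and the shards, the indices $\xi(j,t)$ are independent and uniform on $I_j$. Starting from $w_0=0$, the server computes
$$
w_{t+1}=w_t-\frac{\gamma_t}{p}\sum_{j=1}^p\nabla f\big(w_{t-\tau(j,t)};z_{\xi(j,t)}\big),\qquad \gamma_t=\frac{c}{t+3}.\tag{1}
$$
The delays satisfy $0\le\tau(j,t)\le\min\{t,\bar\tau\}$ and $\tau(j,t)\le\tau(j,t-1)+1$. They are fixed in advance unless stated otherwise. We call a pair $(j,t)$ a *draw*.

### B. Stability and Generalization Error

The generalization error is $\epsilon_{\rm gen}=|\mathbb E[F(w_T)-F_n(w_T)]|$. For random shards and Assumption 1 below, Theorem 2 of [1] gives
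$$
\epsilon_{\rm gen}=O\Big(\frac pn\,T^{\frac{k(\bar\tau+1)}{k(\bar\tau+1)+1}}\Big).\tag{2}
$$

We compare with a stronger baseline, which follows from the same proof. Let $V_t$ be the expected distance between runs on neighboring datasets. Bounding the average over workers by a maximum gives
$$
V_{t+1}\le V_t+\beta\gamma_t\max_{s\le t}V_s+2L\gamma_t/n.
$$
Conditioning on the differing sample not being drawn before time $t_0$ then yields
$$
\epsilon_{\rm gen}\le\frac{pt_0}{n}+\frac{2L^2}{\beta n}\Big(\frac T{t_0}\Big)^k,\qquad 1\le t_0\le T.\tag{3}
$$
Both bounds need the two runs to use the same shards.

## III. Generalization Under Arbitrary Sharding in Nonconvex Optimization

We use the loss class of Theorem 2 in [1].

**Assumption 1.** For every $z$, the function $f(\cdot;z)$ takes values in $[0,1]$, is $L$-Lipschitz, and has a $\beta$-Lipschitz gradient.

The constants $L,\beta,c>0$ are fixed throughout. The first proposition replaces (3).

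**Proposition 1.** *There is $C=C(L,\beta,c)$ with the following property. Let Assumption 1 hold, let $C\le t_*\le t_0\le T$ with $t_*,t_0$ integers, and let $1/n\le\rho\le1/(2\log T)$. Put*
$$
D=\min\Big\{1,\frac{\bar\tau+1}{t_*}\Big\},\qquad \Theta=\sqrt{pt_*}+D\Big(\frac T{t_*}\Big)^k .
$$
*For every sharding rule, and for delays that may depend on $S$, the shards and all the indices $\xi$,*
$$
\epsilon_{\rm gen}\le\frac{pt_0}{n}+C\log^4(nT)\left[\mathbf 1_{\{t_0<T\}}\Big(\frac T{t_0}\Big)^k\sqrt{\frac{\rho}{pt_0}}+\frac{\Theta}{\sqrt{\rho n}}\right].
$$

Informally, $\Theta^2$ bounds the number of bits that the shards and delays can pass to the final model.

To state matching results, fix $a,b\ge0$ and $\nu>0$, and let $T\to\infty$ with
$$
2\le p=T^{a+o(1)},\qquad \bar\tau+1=T^{b+o(1)},\qquad n/p=T^{\nu+o(1)}.\tag{4}
$$
The next proposition shows that the shards can carry a message of about $pt_1$ bits by time $O(t_1)$.

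**Proposition 2.** *Assume (4), fix $0<\sigma'<\min\{\nu,1\}$, and put $t_1=\lceil T^{\sigma'}\rceil$ and $t_e=\lceil e^7t_1\rceil$. Let $\mathcal D$ be uniform on $\mathcal Z=[n^3]$. There are fixed delays, a smooth function $P_1(x,u;z)$, an integer $M$ with $\log M\asymp pt_1$, and a number*
$$
\delta_1=T^{\min\{b,\sigma'\}-(a+3\sigma')/2+o(1)}
$$
*with the following property. For every map $h:\mathcal Z^n\to[M]$ there are a sharding rule and finite sets $U_1,\dots,U_M$, at pairwise distance at least $\delta_1$, such that (1) applied to $-P_1$ gives $u_{t_e}\in U_{h(S)}$ with probability $1-o(\sqrt{pt_1/n})$.*

Without delays, the message is read from which samples share an update. With delays, it is read from which samples arrive late.

Let $\mathcal E$ be the supremum of $\epsilon_{\rm gen}$ over dimensions, distributions, losses satisfying Assumption 1, sharding rules and fixed delay paths. Define
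$$
\alpha=\max\{2k-a,0\},\qquad \sigma=\min\Big\{\frac{\alpha}{2k+1},\frac{\alpha+2b}{2k+3}\Big\},\qquad \nu^*=\frac{\alpha+\sigma}{2k+2}.
$$
Note that $\sigma\le\nu^*\le\alpha/(2k+1)<1$.

**Theorem 1 (Sharp threshold).** *Under (4),*
$$
\lim_{T\to\infty}\mathcal E=\begin{cases}0,&\nu>\nu^*,\\ 1,&\nu<\nu^*.\end{cases}
$$
*The first limit also holds for data-dependent delays. The second holds already in dimension $O(n^3)$.*

For two synchronous workers,
$$
\nu^*=\frac{k}{k+1}\cdot\frac{2k+4}{2k+3}>\frac k{k+1}.
$$
Between these two exponents, the bound (2) tends to zero, while data-dependent sharding can make the error tend to one.

In this range the message is far too short to describe the training set, and it serves as a checksum. Datasets with equal checksums differ in many samples, so the traces they leave in the iterate are far apart. The remaining updates amplify this separation until the model identifies the whole training set.

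**Remark 1 (Learning rate).** For random shards, (3) vanishes when $\nu>\max\{k-a,0\}/(k+1)$. If $c$ is replaced by $c/2$, then $\nu^*$ is at most this number, for every $\bar\tau$. If $a<k$ and $b\ge1$, replacing $c$ by any larger multiple of $c$ leaves $\nu^*$ strictly above it. So a factor of two is the exact reduction needed to restore this exponent for all shardings and delays.

The rate $1/n$ is also lost.

**Theorem 2 (Rate).** *Assume (4) with $a<2k$. If $\nu>\sigma$, then*
$$
\mathcal E\ge T^{-o(1)}\sqrt{pT^\sigma/n}.
$$
*If $\nu\ge2$, then $\mathcal E=T^{o(1)}\sqrt{pT^\sigma/n}$.*

For $\nu\ge2$ this exceeds (2) by a power of $T$, whatever the delay.

## IV. Numerical Evaluation

The table evaluates the formulas at $k=1$; no experiments were run. Each entry is the exponent $\nu$ above which shards of size $T^\nu$ guarantee vanishing error. The last column is exact.

| $p$ | $\bar\tau$ | Random shards, by (2) | Random shards, by (3) | Worst-case shards, $\nu^*$ |
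|---|---|---|---|---|
| $2$ | $0$ | $1/2$ | $1/2$ | $3/5$ |
| $2$ | $3$ | $4/5$ | $1/2$ | $3/5$ |
| $2$ | $T^{1/2}$ | $1$ | $1/2$ | $13/20$ |
| $2$ | $\ge T^{2/3}$ | $1$ | $1/2$ | $2/3$ |
| $T$ | $0$ | $1/2$ | $0$ | $3/10$ |
| $T$ | $\ge T^{1/3}$ | $1$ | $0$ | $1/3$ |

Fixed delays do not appear in (3). Under worst-case sharding they raise the sample complexity polynomially, until their effect saturates.

## V. Conclusion

The random split in [1] is needed for its $1/n$ rate and for its synchronous sample complexity. Theorem 1 gives the exact exponent without it. Our examples are worst-case constructions, in which the loss and the sharding rule are designed together for the given $n,p,\bar\tau,T$. They do not show that a particular practical splitting method overfits. The critical case $\nu=\nu^*$ and the exact rate for $\nu^*<\nu<2$ are not determined here.

## Appendix: Proofs of Main Results

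The letter $C$ denotes a constant that may change from line to line. In Part A it depends only on $L,\beta,c$. In the other parts it may depend on any fixed parameter, and $T$ is taken sufficiently large.

### A. Proof of Proposition 1

We may assume $pt_0\le n$. Put $\Lambda=\log(nT)$ and $\tilde\beta=\beta/(1-\rho)\le2\beta$. Suppose that $1\le t'\le T$ and that nonnegative numbers satisfy $V_t\le B+\tilde\beta\sum_{t'\le s<t}\gamma_s\max_{r\le s}V_r$ for all $t\le T$. Induction and $\rho\le1/(2\log T)$ give
$$
V_T\le B\prod_{s=t'}^{T-1}(1+\tilde\beta\gamma_s)\le CB(T/t')^k.\tag{5}
$$

**Step 1: a coarse record reveals little about $S$.** Cut $[t_*,T)$ into blocks. A block starting at $s_0$ has length $\lceil s_0/t_*\rceil$, shortened where necessary so that $t_0$ and $T$ are endpoints. There are at most $Ct_*\Lambda$ blocks. Within each,
$$
\sum_s\gamma_s\le 2c/t_*,\qquad 1\le\gamma_{s_0}/\gamma_s\le1+1/t_*.\tag{6}
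$$

The *record* $\mathcal R$ consists of all indices and delays before time $t_*$, and the multiset of indices drawn in each block. Let $Q$ be its law when all indices are uniform on $[n]$ and all delays are uniform on $\{0,\dots,\min\{t,\bar\tau\}\}$, independently. We claim that
$$
\mathbb P(\mathcal R=\cdot\mid S)\le e^{I}Q(\cdot),\qquad I=Cpt_*\Lambda^2.\tag{7}
$$

Condition on the shards. Each early index costs a factor at most $p$. The conditional probability of the early delays is at most one, so each costs a factor at most $T$.

In a block of length $\ell$, the multiset has its $Q$-law conditioned on every shard receiving exactly $\ell$ draws. This is the most likely of at most $(p\ell+1)^p$ count vectors, so the block costs a factor at most $(p\ell+1)^p$. Multiplying these factors proves (7).

**Step 2: a run that omits some samples stays close.** Let $O$ be the set of indices drawn before $t_0$. It is determined by $\mathcal R$. Mark each index with probability $\rho$, independently of everything else, and let $H$ be the set of marked indices outside $O$.

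Set $\mu_i=1$ on $O$, $\mu_i=0$ on $H$, and $\mu_i=1/(1-\rho)$ elsewhere. Let $\tilde w$ follow (1) with the same indices and delays as $w$, but with gradients $g_i=\mu_i\nabla f(\cdot;z_i)$. These are bounded by $2L$ and are $\tilde\beta$-Lipschitz. Then
$$
\tilde w_t-w_t=-\sum_{t_0\le s<t}\frac{\gamma_s}p\sum_j\big[g_{\xi(j,s)}(\tilde w_{s-\tau(j,s)})-g_{\xi(j,s)}(w_{s-\tau(j,s)})\big]-Y_t,
$$
where
$$
Y_t=\sum_{t_0\le s<t}\frac{\gamma_s}p\sum_j(\mu_{\xi(j,s)}-1)\nabla f(w_{s-\tau(j,s)};z_{\xi(j,s)}).
$$

Condition on the original run. The variables $\mu_i-1$ are independent and centered, with variance at most $2\rho$. The conditional second moment of $Y_t$ is therefore at most $2\rho L^2\sum_i\Gamma_i^2$, where
$$
\Gamma_i=\frac1p\sum_{t_0\le s<T}\gamma_s\mathbf 1\{i\text{ is drawn at time }s\}.
$$
Given the shards, index $i$ is drawn with probability $p/n$, independently at different times. Hence
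$$
\mathbb E\sum_i\Gamma_i^2\le\frac1p\sum_{t_0\le s<T}\gamma_s^2+\frac1n\Big(\sum_{t_0\le s<T}\gamma_s\Big)^2\le\frac{C\Lambda^2}{pt_0}\mathbf 1_{\{t_0<T\}}.
$$
Apply (5) to the conditional $L^2$ norms of $\tilde w_t-w_t$, and then average. This gives
$$
\big(\mathbb E\|\tilde w_T-w_T\|^2\big)^{1/2}\le C\Lambda\,\mathbf 1_{\{t_0<T\}}(T/t_0)^k\sqrt{\rho/(pt_0)}.\tag{8}
$$

**Step 3: the outputs consistent with a record have a small cover.** Fix $\mathcal R$ and the maps $g_i$. Let $\Omega$ be the finite set of all arrays of indices in $[n]$ and delays at most $\min\{t,\bar\tau\}$ that have record $\mathcal R$. Let $\mathcal W=\{\tilde w_T(\omega):\omega\in\Omega\}$. We show that its covering numbers satisfy
$$
\sqrt{\log\mathcal N(\mathcal W,r)}\le C\Lambda^3\big(1+D(T/t_*)^k/r\big),\qquad r>0.\tag{9}
$$

For an $\mathbb R^d$-valued map $X$ on a finite set, let $G(X)=\mathbb E\max_\omega\langle\mathbf g,X(\omega)\rangle$, where $\mathbf g$ is standard Gaussian. This functional is subadditive and vanishes on constants. We use three standard facts [18].

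1. *Sudakov–Fernique:* $G(\Psi\circ X)\le\mathrm{Lip}(\Psi)\,G(X)$.
2. *Gaussian concentration:* if $X(\omega)\in\{X_1(\omega),\dots,X_J(\omega)\}$ and all $\|X_l(\omega)\|\le B$, then $G(X)\le\max_lG(X_l)+B\sqrt{2\log J}$.
3. *Sudakov minoration:* the range of $X$ has an $\varepsilon$-net of size at most $\exp(CG(X)^2/\varepsilon^2)$.

Group consecutive blocks into at most $C\Lambda$ *epochs*, each with $\sum\gamma_s\le1/(16\beta)$. This is possible by (6), since $t_*\ge C$.

Fix $\varepsilon>0$. We construct a process $\hat w(\omega)$ that follows the recursion of $\tilde w$, except that the iterate ending each epoch is rounded by at most $\varepsilon$.

Suppose that the roundings before the current epoch have been defined. Partition $\Omega$ into cells according to the rounded values so far, and restrict all maps to one cell. The iterates up to time $t_*$ and those at epoch starts are constant on this cell. Let $G^*<\infty$ be the largest value of $G(\hat w_t)$ up to the end of the current epoch, with the last iterate not yet rounded.

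Each remaining iterate is its epoch's starting point minus a sum of updates. For an update at time $s$, in a complete block starting at $s_0$, write
$$
\gamma_sg_i(\hat w_r)=\gamma_{s_0}g_i(\hat w_{s_0})+\gamma_s\Big[g_i(\hat w_r)-\frac{\gamma_{s_0}}{\gamma_s}g_i(\hat w_{s_0})\Big],
$$
where $i=\xi(j,s)$ and $r=s-\tau(j,s)$. There are three contributions to bound.

- Sum the first terms over the block and average over workers. The result is a function of $\hat w_{s_0}$ that is fixed by the recorded multiset. By Fact 1, its $G$-value is at most $4\beta G^*\sum\gamma_s$.
- For fixed $i$ and fixed $r\in[s-\bar\tau,s]$, the bracket has $G$-value at most $6\beta G^*$. Its norm is at most $C\Lambda(D+\varepsilon)$. Indeed, the step sizes between $r$ and $s_0$ sum to at most $C(\bar\tau+1)/t_*$ if $\bar\tau\le t_*/2$, and always to at most $C\Lambda$. The roundings total at most $C\Lambda\varepsilon$. There are at most $nT$ pairs $(i,r)$, so by Fact 2 the actual bracket has $G$-value at most $6\beta G^*+C\Lambda^{3/2}(D+\varepsilon)$.
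- In a final incomplete block, Facts 1 and 2 bound the $G$-value of each gradient by $2\beta G^*+C\Lambda^{1/2}$. The step sizes there sum to at most $2cD$.

Adding these bounds gives $G^*\le\frac{10}{16}G^*+C\Lambda^{3/2}(D+\varepsilon)$. By Fact 3, the epoch's endpoint can be rounded, on this cell, to one of $\exp(C\Lambda^3(1+D/\varepsilon)^2)$ points. This completes the inductive construction.

Thus $\hat w_T$ takes at most $\exp(C\Lambda^4(1+D/\varepsilon)^2)$ values. By (5), $\|\hat w_T-\tilde w_T\|\le C\Lambda\varepsilon(T/t_*)^k$ for every $\omega$. This proves (9).

**Step 4: conclusion.** Define
$$
Z=\max_{w\in\mathcal W}\Big|\sum_{i\in H}\big(F(w)-f(w;z_i)\big)\Big|.
$$
Suppose first that $\mathcal R\sim Q$ is independent of $S$. Condition on $\mathcal R$, the marks and the samples outside $H$. Then $\mathcal W$ is fixed and the samples in $H$ are i.i.d. By symmetrization and Dudley's entropy bound [18], truncated at scale $1/n$, the conditional mean of $Z$ is at most
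$$
\frac{C|H|}n+C\sqrt{|H|}\int_{1/n}^1\sqrt{\log\big(2\mathcal N(\mathcal W,r/L)\big)}\,dr\le C\Lambda^4\Theta\sqrt{|H|}.
$$
By McDiarmid's inequality, $Z$ exceeds this by $\sqrt{|H|(I+\log n)}$ with probability at most $e^{-2I}n^{-2}$. By (7), the same event has probability at most $n^{-2}$ under the true law. Since $Z\le n$, the true law gives $\mathbb EZ\le C\Lambda^4\Theta\sqrt{\rho n}$.

The marks are independent of the original run, and $|O|\le pt_0$. Since $\tilde w_T\in\mathcal W$,
$$
\begin{aligned}
\epsilon_{\rm gen}&\le\frac{pt_0}n+\frac1{\rho n}\Big|\mathbb E\sum_{i\in H}\big(F(w_T)-f(w_T;z_i)\big)\Big|\\
&\le\frac{pt_0}n+\frac{\mathbb EZ+2L\,\mathbb E\big[|H|\,\|w_T-\tilde w_T\|\big]}{\rho n}.
\end{aligned}
$$
Cauchy–Schwarz, the bound $\mathbb E|H|^2\le2(\rho n)^2$ and (8) finish the proof. ∎

### B. Proof of Proposition 2

Put $\epsilon=1/\log T$ and $\tau=\min\{\bar\tau,\lfloor\epsilon t_1\rfloor\}$. Worker $j$ has delay $\min\{t,\tau_j\}$, where $\tau_j=\tau$ for $j\le p/2$ and $\tau_j=0$ otherwise.

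The *window* is $[t_1,t_e)$ and its *core* is $[e^3t_1,e^4t_1]$. Let $m\asymp pt_1$ be the number of draws in the core, and let $M=\lfloor e^{m/400}\rfloor$. Note that $m=o(n)$.

**Step 1: the sharding rule.** Choose independent uniformly random functions $\pi_1,\dots,\pi_M:\mathcal Z\to[p]$. Go through the samples in order, placing $z_i$ in shard $\pi_{h(S)}(z_i)$ if it has room. The remaining samples fill the remaining places and are called *misplaced*.

A draw in the window is *clean* if its sample is not misplaced and is drawn only once in the window. For $h'\ne h(S)$, define $N(h')$ from the clean core draws $(j,t)$ and their samples $z$:

- If $\tau=0$, it is the number of distinct pairs $(t,\pi_{h'}(z))$.
- If $\tau\ge1$, it is the number of these draws with $\tau_{\pi_{h'}(z)}=\tau_j$.

Call a run $(S,\xi)$ *good* if the following three conditions hold.

1. The samples in $S$ are distinct.
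2. In the window, at most $m/100$ pairs of draws return the same sample, and at most $m/100$ draws return a misplaced sample.
3. $N(h')\le0.8m$ for every $h'\ne h(S)$.

Condition 1 fails with probability at most $1/n$. Given condition 1, the expected number of equal pairs is at most $Cm^2/n$. Each hash bucket has standard deviation at most $\sqrt{n/p}$, so the expected fraction of misplaced samples is at most $\sqrt{p/n}$. By Markov's inequality, condition 2 fails with probability at most $C(m/n+\sqrt{p/n})$.

For condition 3, condition on $S$, $\pi_{h(S)}$ and $\xi$. Then $N(h')$ depends on at most $m$ independent uniform hash values, and each value changes it by at most one. Its mean is at most $3m/4$. For $\tau=0$ this follows from $1-(1-1/p)^p\le3/4$. For $\tau\ge1$ it holds because each delay class contains at most $2/3$ of the workers. By McDiarmid's inequality and a union bound, condition 3 fails with probability at most $Me^{-m/200}\le e^{-m/400}$.

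The total failure probability is $o(\sqrt{m/n})$. Fix hash functions for which this bound holds.

**Step 2: time stamps.** Fix a smooth, odd, nondecreasing function $\chi$ that is the identity on $[-1,1]$ and constant on $[2,\infty)$. Fix a smooth $\psi_0:\mathbb R\to[0,1]$ supported in $[1,6]$ and equal to one on $[2,5]$.

Let $\eta_t=\sum_{s<t}1/(s+3)$. For $x\in\mathbb R$ and $u\in(\mathbb R^2)^{\mathcal Z}$, define the *clock* $\theta=x/(c\epsilon)-\eta_{t_1}$ and
$$
P_1=2c\epsilon\,\chi\Big(\frac x{2c}\Big)+\epsilon^3\psi_0(\theta)\big[\chi(u_{z,1})+\theta\,\chi(u_{z,2})\big].
$$
We claim that on a good run, for all $t\le t_e$,
$$
|\theta_t-(\eta_t-\eta_{t_1})|\le\epsilon/t_1,\qquad\|u_t\|\le1.\tag{10}
$$

Argue by induction. While (10) holds, $0\le x\le2c$, so the first term of $P_1$ advances $\theta$ by exactly $1/(t+3)$. The second term is inactive before $t_1$. In the window, a draw $(j,t)$ of $z$ adds
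$$
\frac{\epsilon^3\gamma_t}{p}\,\psi_0(\theta_{t-\tau_j})\,(1,\theta_{t-\tau_j})\tag{11}
$$
to $u_z$. This vector has norm at most $C\epsilon^3/m$, so $\|u\|\le C\epsilon^3\le1$.

The same draw perturbs $\theta$ by at most $C\epsilon\|u_z\|/m$, evaluated at the iterate it reads. This is at most $C\epsilon^4/m^2$ for each earlier draw of $z$ in the window. By condition 2, the perturbations total at most $C\epsilon^4/m\le\epsilon/t_1$. This proves (10).

**Step 3: separation.** Let $U_h$ be the set of values of $u_{t_e}$ on good runs with $h(S)=h$. Take $u\in U_h$ and $u'\in U_{h'}$ with $h\ne h'$, together with good runs that produce them. For a small constant $c_0>0$, put
$$
\delta_0=c_0\epsilon^3(\tau+1)/(pt_1^2).
$$
Call a clean core draw $(j,t)$ of $z$ in the first run *matched* if $\|u_z-u'_z\|\le\delta_0$ and $z$ has no unclean draw in the window of the second run.

For a matched draw, (10) and (11) give $u_z=\epsilon^3\gamma_t(1,\theta)/p$ with $\theta\in[3-o(1),4+o(1)]$. Since $\delta_0=o(\|u_z\|)$, we have $u_z'\ne0$. So $z$ has a clean draw $(j',t')$ in the second run, and
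$$
j'=\pi_{h'}(z),\qquad u'_z=\epsilon^3\gamma_{t'}\psi_0(\theta')(1,\theta')/p,
$$
where $\theta'$ is the clock value read by that draw.

Comparing the ratios of the two coordinates gives $|\theta-\theta'|\le Cc_0(\tau+1)/t_1$. In particular $\psi_0(\theta')=1$. Comparing first coordinates now gives $|t-t'|\le Cc_0(\tau+1)$. By (10), we also have
$$
|(t-\tau_j)-(t'-\tau_{j'})|\le Cc_0(\tau+1)+C\epsilon.
$$
Here $C$ does not depend on $c_0$. Choose $c_0$ so that both time differences are less than $(\tau+1)/4$.

If $\tau\ge1$, it follows that $\tau_j=\tau_{\pi_{h'}(z)}$. If $\tau=0$, then $t=t'$, and different matched draws have different pairs $(t,\pi_{h'}(z))=(t',j')$. In both cases at most $N(h')\le0.8m$ draws are matched.

Each run has at most $0.03m$ unclean draws in the window. Therefore at least $0.14m$ samples satisfy $\|u_z-u_z'\|>\delta_0$. So $\|u-u'\|\ge\delta_1:=\delta_0\sqrt m/3$, which has the stated order. ∎

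### C. Proof of Theorem 1

**The case $\nu>\nu^*$.** Choose $\nu^*<\nu'<\min\{\nu,1\}$. Apply Proposition 1 with
$$
t_*=\lceil\max\{C,T^\sigma\}\rceil,\qquad t_0=\lceil T^{\nu'}\rceil,\qquad\rho=T^{\sigma-\nu'}.
$$
The definition of $\sigma$ gives $2k(1-\sigma)+2\min\{0,b-\sigma\}\le a+\sigma$, so
$$
\Theta^2\le T^{a+\sigma+o(1)}.\tag{12}
$$
The three terms of the bound have exponents at most $\nu'-\nu$, $(k+1)(\nu^*-\nu')$ and $(\nu'-\nu)/2$. All three are negative.

**The case $\nu<\nu^*$.** Here $\alpha=2k-a>0$.

**Step 1: parameters and checksum.** Choose $0<\sigma'<\min\{\sigma,\nu\}$ with $(2k+2)\nu<\alpha+\sigma'$. This is possible because $\nu<\nu^*\le\alpha/(2k+1)$. We use the notation of Part B for this $\sigma'$.

Let $\Delta=\lfloor\log M/(4\log n)\rfloor$. Join two $n$-element sets $A,A'\subset\mathcal Z$ when $|A\setminus A'|\le\Delta$. Every closed neighborhood in this graph has at most $n^{4\Delta}\le M$ elements. Greedy coloring therefore gives a map $h$ into $[M]$ such that
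$$
A\ne A',\quad h(A)=h(A')\quad\Longrightarrow\quad|A\setminus A'|>\Delta.\tag{13}
$$
Identify a dataset of distinct samples with its underlying set, and put $h(S)=1$ for other datasets. Apply Proposition 2 to $h$. Define
$$
t_2=\frac np\lceil2\log n\rceil,\qquad\kappa=\frac{\epsilon\gamma_{t_2}}p,\qquad\delta_2=\kappa\sqrt\Delta=T^{(\sigma'-a)/2-\nu+o(1)}.
$$

Both $\delta_1$ and $\delta_2$ tend to zero polynomially. The exponents of $\delta_1(T/t_1)^k$ and $\delta_2(T/t_2)^k$ are, respectively,
$$
\tfrac12\min\{\alpha-(2k+1)\sigma',\ \alpha+2b-(2k+3)\sigma'\},\qquad\tfrac12\big(\alpha+\sigma'-(2k+2)\nu\big).
$$
Both are positive. So we can fix $0<k'<k$ and $\zeta>0$ with
$$
\delta_i(T/t_i)^{k'}\ge T^{3\zeta},\qquad i=1,2.\tag{14}
$$
Also fix $\beta'\in(k'/c,\beta)$.

**Step 2: smooth building blocks.** We need bumps $B_{K,\delta}$ with values in $[0,1]$ that equal one near a set $K$ and vanish at distance $\delta/3$ or more from it. Their gradients must be bounded by $C/\delta$ and be $C/\delta^2$-Lipschitz, with $C$ absolute.

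Fix a smooth nonincreasing $\phi$ equal to one on $(-\infty,1/16]$ and zero on $[1/9,\infty)$.

- For closed convex $K$, take $\phi(\mathrm{dist}(\cdot,K)^2/\delta^2)$. Its gradient is a nonnegative multiple of the vector from the point to its projection on $K$.
- For the finite sets $U_h$, use Lasry–Lions regularization [19]. It states that a bounded $1$-Lipschitz function on a Hilbert space is uniformly within $\lambda$ of a $1$-Lipschitz function whose gradient is $C/\lambda$-Lipschitz. Approximate $\min\{\mathrm{dist}(\cdot,K),\delta\}$ in this way by $\tilde g$, with $\lambda=\delta/32$, and take $\phi(\tilde g/\delta)$.

A sum of such functions with separated supports obeys the same bounds.

For a small constant $r_0>0$, define $\Phi$ on $[0,\infty)$ by $\Phi(0)=0$ and
$$
\Phi'(r)=\beta'\min\{r,\ r_0,\ (R-r)_+\},\qquad R=r_0+\frac{1-r_0}{\beta'r_0}.
$$
Then $\Phi(\|\cdot\|)$ is $\beta'$-smooth and $\beta'r_0$-Lipschitz, with maximum $1-r_0$.

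Choose unit vectors $e_h$, for $h\in[M]$, and $e_A$, for $n$-element $A\subset\mathcal Z$, in $\mathbb R^{n^2}$ with pairwise inner products at most $1/2$. Normalized random sign vectors work, by Hoeffding's inequality and a union bound. For two distinct such vectors and $r,r'\ge0$,
$$
\|re-r'e'\|\ge\max\{r,r'\}/2.\tag{15}
$$
Define the closed convex sets $\mathcal L_A=\{re_A:r\ge R/2\}$ and
$$
K_A=\big\{(re_{h(A)},v):\ r\ge2\delta_2,\ \ v_z\ge\kappa\text{ for }z\in A,\ \ v_z=0\text{ for }z\notin A\big\}.
$$
By (13) and (15), whenever $A'\ne A$, $r\ge0$ and $v\in\mathbb R^{\mathcal Z}$ is supported on $A'$,
$$
\mathrm{dist}\big((re_{h(A')},v),K_A\big)\ge\delta_2.\tag{16}
$$

**Step 3: the loss.** Let $\psi_1$ be smooth and nondecreasing, zero on $(-\infty,8]$ and one on $[9,\infty)$. The parameter is $w=(x,u,y,v,q)$, with $y,q\in\mathbb R^{n^2}$ and $v\in\mathbb R^{\mathcal Z}$. Its dimension is $O(n^3)$. Set $f=1-r_0/2-\sum_{l=1}^6P_l$, where $P_1$ is as in Part B and
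$$
\begin{aligned}
P_2&=\epsilon^3\delta_1^2\,\psi_1(\theta)\sum_hB_{U_h,\delta_1}(u)\,\chi(\langle y,e_h\rangle/\delta_1)&&\text{(decode the checksum)},\\
P_3&=\epsilon^2\Phi(\|y\|/\epsilon)&&\text{(amplify it)},\\
P_4&=\epsilon\,\chi(v_z)&&\text{(store the sample)},\\
P_5&=\epsilon\delta_2^2\sum_AB_{K_A,\delta_2}(y,v)\,\chi(\langle q,e_A\rangle/\delta_2)&&\text{(decode the dataset)},\\
P_6&=\Phi(\|q\|)\Big(1-\sum_{A\not\ni z}B_{\mathcal L_A,R/4}(q)\Big)&&\text{(amplify it and overfit)}.
\end{aligned}
$$

In each sum the supports are separated, by Proposition 2, (16) and (15), respectively. This gives the following bounds.

- The values, gradients and smoothness constants of $P_1,P_2,P_4,P_5$ are $O(\epsilon)$.
- $P_3$ has value and gradient $O(\epsilon)$ and is $\beta'$-smooth.
- $P_6$ takes values in $[0,1-r_0]$, has gradient $O(r_0)$ and is $(\beta'+O(r_0^2))$-smooth. These two implied constants depend only on $\beta$.

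The terms $P_3$ and $P_6$ depend on disjoint variables. So Assumption 1 holds once $r_0$ is small and $T$ is large.

**Step 4: the trajectory.** With probability $1-o(1)$, the run is good and every sample is drawn before $t_2$. Fix such a run and write $h=h(S)$. We verify two properties by joint induction on time.

(a) The pair $(x,u)$ follows Part B until time $t_e$. Afterwards $u$ stays at $u_{t_e}\in U_h$, and $\theta$ is nondecreasing.

(b) We have $y=\|y\|e_h$ and $q=\|q\|e_S$, and $v$ is supported on $S$. The numbers $\|y\|$, $\|q\|$ and $v_z$ are nondecreasing.

For (a), only $P_1$ and $P_2$ involve $(x,u)$. By (10), $\theta<8$ up to time $t_e$, so $P_2$ is inactive at those iterates. Every iterate read from time $t_e$ on has $\theta>6$, so the second term of $P_1$ is inactive there. Near $u_{t_e}$ all the bumps in $P_2$ are constant, so $P_2$ does not move $u$. It can only increase $x$, because $\langle y,e_h\rangle\ge0$.

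For (b), only the $h$-term of $P_2$ can be active, and it pushes $y$ along $e_h$. By (16), only the $S$-term of $P_5$ can be active. It pushes $q$ along $e_S$ and pushes $(y,v)$ toward its projection on $K_S$, which preserves (b). By (15), for $z\in S$ we have $P_6=\Phi(\|q\|)$ near the trajectory. This term, $P_3$ and $P_4$ also preserve (b).

The clock advances by at least $1/(t+3)$ until $x\ge2c$, at which point $\theta>9$. Hence every iterate read from time $t_1'=\lceil e^{10}t_1\rceil$ on has $\psi_1(\theta)=1$. Also, $P_4$ ensures that $v_z\ge\kappa$ for all $z\in S$ from time $t_2$ on.

**Step 5: growth.** Let $t'\ge t_1$ and $\lambda>0$. Suppose that a nonnegative nondecreasing sequence satisfies
$$
X_{t+1}\ge X_t+\gamma_t\max\{\lambda,\beta'X_{t-\tau}\}
$$
whenever $t\ge t'$ and $X_t\le\bar X$. Then
$$
X_t\ge\min\Big\{\bar X,\ \frac{c\lambda}3\Big(\frac t{3t'}\Big)^{k'}\Big\}\qquad\text{for }t\ge2t'.\tag{17}
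$$
To see this, consider the times before the sequence reaches $\bar X$. The $\lambda$-term gives $X_{2t'}\ge c\lambda/3$, which proves (17) on $[2t',3t']$. For later times, use induction and
$$
(1+1/t)^{k'}\le1+\frac{\beta'c}{t+3}(1-\tau/t)^{k'}.
$$
This inequality holds for large $T$, because $k'<\beta'c$ and $\tau/t\le\epsilon$.

Put $t_3=\lceil T(\delta_2T^{-2\zeta})^{1/k'}\rceil$ and $t_4=\lceil T^{1-\zeta/k'}\rceil$. By (14) and $\sigma'<\nu$, each of $t_1,t_2,t_3,t_4,T$ is of smaller order than the next.

From time $t_1'$ on, $P_2$ and $P_3$ push $y$ along $e_h$ with strength
$$
\epsilon^3\delta_1\chi'(r/\delta_1)+\epsilon\Phi'(r/\epsilon),
$$
where $r$ is the value of $\|y\|$ that is read. For $r\le\epsilon r_0$, this is at least $\max\{\epsilon^3\delta_1,\beta'r\}$. So (17) and (14) give
$$
\|y_{t_3}\|\ge\min\{\epsilon r_0,\ \epsilon^3T^\zeta\delta_2/C\}\ge2\delta_2.
$$

Thus $(y_t,v_t)\in K_S$ for all $t\ge t_3$. The same argument now applies to $q$, using $P_5$ and $P_6$, with $t'=t_3+\tau$, $\lambda=\epsilon\delta_2$ and $\bar X=r_0$. It gives
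$$
\|q_{t_4}\|\ge\min\{r_0,\ \epsilon T^\zeta/C\}=r_0.
$$
From time $t_4+\tau$ on, $\|q\|$ grows by at least $\beta'r_0\gamma_t$ per update until it reaches $R-r_0$. The sum of the remaining step sizes tends to infinity, so $\|q_T\|\ge R-r_0\ge R/2$.

**Step 6: the gap.** Since $q_T\in\mathcal L_S$, the term $P_6$ equals $\Phi(\|q_T\|)$ for $z\in S$ and zero for $z\notin S$. All other $P_l$ are $O(\epsilon)$. Therefore
$$
F(w_T)-F_n(w_T)\ge(1-n^{-2})\big(1-r_0-\beta'r_0^2/2\big)-O(\epsilon).
$$
On the remaining runs, which have probability $o(1)$, the gap is at least $-1$. Let $T\to\infty$ and then $r_0\to0$. Since always $\mathcal E\le1$, we obtain $\mathcal E\to1$. ∎

### D. Proof of Theorem 2

**Upper bound.** Apply Proposition 1 with $t_*=\lceil T^\sigma\rceil$, $t_0=T$ and $\rho=1/(2\log T)$. By (12),
$$
\mathcal E\le T^{1-\nu+o(1)}+T^{(\sigma-\nu)/2+o(1)}.
$$
The second term dominates when $\nu\ge2$.

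**Lower bound.** Fix $0<\sigma'<\sigma$ and take $m,M$ from Part B. Choose independent uniformly random subsets $Z_1,\dots,Z_M$ of $\mathcal Z$. Let $h(S)$ be the first index that maximizes the number of samples in $Z_h$, and put
$$
X=\frac1n\sum_i\mathbf 1\{z_i\in Z_{h(S)}\}-\mathcal D(Z_{h(S)}).
$$

For distinct samples, the $M$ counts are independent $\mathrm{Bin}(n,1/2)$ variables. For large $M$ with $\log M\le n/3$, their expected maximum is at least $n/2+\sqrt{n\log M}/C$ [20]. Membership of points outside $S$ is independent of $h(S)$, so $\mathbb E\,\mathcal D(Z_{h(S)})\le1/2+n^{-2}$. Samples repeat with probability at most $1/n$. We can therefore fix the subsets so that $\mathbb EX\ge\sqrt{m/n}/C$.

Apply Proposition 2 to this $h$. Choose $k',\zeta,\beta',r_0$ as in Part C, requiring (14) only for $i=1$. With $\mathcal L_h=\{re_h:r\ge R/2\}$, set
$$
f=1-\frac{r_0}2-P_1-P_2-\Phi(\|y\|)-\epsilon\sum_{h:\,z\in Z_h}B_{\mathcal L_h,R/4}(y).
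$$
Assumption 1 holds as before.

On a good run, the argument of Step 4 shows that $y$ moves outward along $e_{h(S)}$. The last term of $f$ can only push it in that same direction. By (14) and (17), $\|y_{t_4}\|\ge r_0$, and then $y_T\in\mathcal L_{h(S)}$ as in Step 5. At time $T$ the part of $P_1$ that depends on $z$ vanishes. So the gap $F(w_T)-F_n(w_T)$ equals $\epsilon X$.

On every run the gap is $O(\epsilon)$ in absolute value, and a run fails to be good with probability $o(\sqrt{m/n})$. Hence
$$
\mathcal E\ge\frac{\epsilon}{C}\sqrt{m/n}=T^{(\sigma'-\nu)/2+o(1)}.
$$
Letting $\sigma'$ increase to $\sigma$ completes the proof. ∎
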